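# A Linear Lower Bound for Pattern Bijections between Planar Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two planar map patterns with the same variables form a rewriting rule. We ask which counting identities for planar triangulations can be proved by bijections made of such rules. Our patterns contain each variable once and are *anchored*: their constant faces are reached from marked edges through adjacent constant faces. For triangulations with loops and multiple edges allowed, we give a computable invariant which classifies pattern-definable classes up to such bijections, after a common shift of size and the addition of a common class. It shows that these bijections, even combined with Euler's formula, imply no nontrivial algebraic differential equation for the counting series. We also prove a worst-case lower bound, which applies to simple triangulations as well. When coefficients are represented by marked edges and vertices, any set of rules proving Tutte's recurrence, or the planar Goulden–Jackson recurrence, at a single size $n$ contains a pattern with $\Omega(n)$ constant faces. This order is optimal.

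**Keywords:** Planar Map Pattern, Triangulation, Growth Bijection, Loop Equation, Lower Bound

## 1 Introduction

A *planar map pattern*, introduced by Kawamoto, Suzuki and Shoudai [11], is a rooted planar map in which some faces are variables, to be replaced with other maps. Their variable faces are vertex-disjoint, so every constant face can be reached from the root through adjacent constant faces. This makes matching deterministic. We keep this property, which we call *anchoring*, and also allow touching variables and several marks.

Two patterns with the same variables define a rule: match the first, and copy the contents of its variables into the second. For binary trees, finite sets of rules prove the basic counting identities. Deleting the root proves the Catalan equation. Rémy's bijection [14] proves $(n+2)C_{n+1}=2(2n+1)C_n$ by deleting a marked leaf and its parent. Blass [5] classified the pattern bijections between tuples of unmarked trees, among them one from seven trees to one tree; see also [9].

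Triangulations satisfy similar identities. Let $s_n$ and $g_n$ count the rooted simple and the rooted general triangulations with $2n$ faces, and put $g_0=1$. Tutte's formula [15] and the planar case of the Goulden–Jackson recurrence [10] give

$$3(n+1)(3n+1)(3n+2)\,s_{n+1}=8(2n-1)(4n-1)(4n+1)\,s_n, \tag{1}$$

$$(n+1)g_n=4(3n-1)g_{n-1}+4\sum_{i+j=n-2}(3i+2)(3j+2)g_ig_j. \tag{2}$$

The bijections of Bettinelli [3], Louf [12], and Bettinelli, Fusy and Louf [4] for identities of this kind cut a map along a path of unbounded length. Caraceni and Stauffer [7] grow a uniform simple triangulation by inserting only two triangles, but choose the place through a tree encoding of the whole map. Can bounded rules do for triangulations what they do for trees? We know of no earlier lower bound for such bijections.

In this paper, we show that anchored rules cannot. For general triangulations, we classify pattern-definable classes up to pattern bijections, allowing a common shift and a common added class (Theorem 1). We deduce that pattern bijections and Euler's formula imply no nontrivial algebraic differential equation for the counting series (Theorem 2). For both general and simple triangulations, we give a criterion which forces patterns of linear size, even if the rules may depend on the size (Theorem 3). It applies to (1) and (2) when their coefficients are represented by marks (Corollary 1).

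Our invariant comes from Tutte's equations [15], read as peeling steps [1]. Such equations are known not to determine their solution. Eynard [8] describes all solutions of the related matrix loop equations at fixed matrix size, and Budzinski [6] uses peeling equations to classify Markovian infinite triangulations. The elimination of a leading term in Lemma 2 is as in [8], and its consistency check is in the style of the diamond lemma [2]. Lemma 3 adapts Blass's development of patterns to a fixed depth. Section 4 uses the standard conversion of decision trees into polynomials [13].

## 2 Preliminaries

Graphs are finite, embedded in the oriented sphere, and considered up to orientation-preserving homeomorphism. A *dart* is a directed edge. A *triangle* is a face which is a disc with a boundary walk of length 3. A *triangulation* is a graph all of whose faces are triangles. Its *size* $n$ is its number of faces. This number is even, and there are $3n$ darts and $n/2+2$ vertices.

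Let $\mathcal G$ be the family of all triangulations, and $\mathcal S$ the family of those without loops or multiple edges. The letter $\mathcal F$ denotes either family. For $k\ge1$ and $j\ge0$, let $\mathcal F_{k,j}$ consist of the members of $\mathcal F$ with a sequence of $k$ marked darts and a sequence of $j$ marked vertices, repetitions allowed. Thus $\mathcal F_{1,0}$ consists of the rooted triangulations. An edge is marked if one of its darts is.

A *chain* is a sequence of faces in which the first is incident with a marked edge and consecutive faces share an edge. A set $U$ of faces is *anchored* if each of its members ends a chain contained in $U$.

**Definition 1** *A pattern $P$ of $\mathcal F_{k,j}$ is a graph, possibly disconnected, with $k$ marked darts, $j$ marked vertices, and an anchored set of triangles called constant faces. Their number is $c(P)$. The other faces are variables. We require the following.*

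- *Every vertex is marked, or is incident with a marked edge or a constant face.*
- *If $\mathcal F=\mathcal G$, every edge is marked or is incident with a constant face.*
- *If $\mathcal F=\mathcal S$, the graph is simple.*

The *type* $\rho$ of a variable is the multiset of the lengths of its boundary walks, where an isolated vertex has length 0. Some entry is positive. Let $b(\rho)$ be the number of entries, $|\rho|$ their sum, and $\|\rho\|=|\rho|+2b(\rho)$ the *norm*.

Cutting out the variable gives a sphere $\Sigma_\rho$ with disjoint polygonal holes and with a distinguished point for each zero entry. We call these polygons and points its *boundaries*. Drawings on $\Sigma_\rho$ are considered up to homeomorphisms fixing the boundaries pointwise.

A *substitution* $\theta$ assigns to each variable a triangulation of its surface with the given boundaries. Gluing these into $P$ gives $P\theta$. For $\mathcal G$, every substitution is allowed. For $\mathcal S$, we allow $\theta$ if $P\theta$ is simple and contains $P$ as an induced subgraph. The *language* $L(P)$ is the set of all allowed $P\theta$. On simple triangulations, a pattern of [11] splits into finitely many of our patterns, according to the chords present in its variables.

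An anchored set $U$ of faces of $M$ determines exactly one pattern $M[U]$ lying in $M$ with constant faces $U$. Following chains from the marks shows that a pattern occurs in $M$ in at most one way, so $P\theta$ determines $\theta$. It also gives a *matching test* for $M\in L(P)$. The test opens at most $c(P)$ faces of $M$, each adjacent to a marked edge or to an opened face. The next face and the final answer depend only on $M[U]$, where $U$ is the set opened so far.

**Definition 2** *A block is an expression $t^a\Omega$, where $a\ge0$ is an integer called the shift and $\Omega=\mathcal F_{k_1,j_1}\times\cdots\times\mathcal F_{k_m,j_m}$ with $m\ge0$. The size of an element is $a$ plus its total number of faces. A pattern of the block is a tuple of patterns, whose language is the product of their languages. A class is a finite disjoint sum $A=\sum_s t^{a_s}A_s$, where each $A_s\subseteq\Omega_s$ is a finite disjoint union of languages.*

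We treat a tuple as one object drawn on several spheres.

**Definition 3** *A rule $P\to Q$ consists of patterns in blocks of shifts $a,a'$ with $a+c(P)=a'+c(Q)$, together with a type-preserving bijection between their variables and identifications of the corresponding surfaces. The two patterns must allow the same substitutions. The rule sends $P\theta$ to $Q\theta$.*

*A finite set of rules is a pattern bijection from $A$ to $B$ if the languages of the left sides partition $A$ and those of the right sides partition $B$. It is a pattern bijection at size $n$ if this holds after restriction to elements of size $n$.*

The *rank* of a pattern is the sum of $b(\rho)-1$ over its variables. It equals the number of components minus the number of spheres, and both sides of a rule have the same rank. Every component contains a mark. Hence the rank is at most $\sum_i(k_i+j_i-1)$, which we call the rank of the block. Equality holds exactly when no two marks lie in one component. Such a pattern is *separated*.

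**Lemma 1** *If a pattern $P$ has $p$ vertices and edges in total, then $L(P)$ has an element of size $O(p)$.*

*Proof.* Inside a variable, consider a boundary walk of length $\ell>0$. For each dart add a new vertex forming a triangle with it, and for each corner add two new vertices joined to that corner. Join these $3\ell$ vertices cyclically. Surround each isolated vertex by a wheel with three spokes.

What remains of the variable is bounded by disjoint cycles of new vertices, each of length at least 3. Temporarily cap these cycles by wheels, add edges until the resulting simple plane graph is maximal, and remove the caps. This triangulates the remainder. We have added $O(p)$ vertices and no edge between old vertices, and the result is simple if $P$ is. □

## 3 A Polynomial Invariant of Pattern Classes

In this section, we assign to every class a polynomial which does not depend on how the class is divided into languages.

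For $\mathcal G$, we call every pattern *admissible*. For $\mathcal S$, we call only the separated patterns admissible. Each component of such a pattern is a vertex, an edge, or a biconnected graph, since it is built from its mark by attaching triangles along edges and adding chords. So no boundary walk repeats a vertex. Put $\lambda=1$ for $\mathcal G$ and $\lambda=2$ for $\mathcal S$. In this section, all positive entries of types are at least $\lambda$.

A dart is *exposed* if a variable lies on its left. To *peel* an exposed dart $e$ is to reveal the triangle on its left and, for $\mathcal S$, all edges between the vertices now present. Let the variable have type $\rho$, and let $e$ lie on a boundary of length $\ell$. There are finitely many outcomes on $\Sigma_\rho$, of the following kinds.

1. There is a new vertex with exactly two new edges. This unique *leading* outcome has one variable, whose type $\rho^e$ is obtained by replacing $\ell$ with $\ell+1$.
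2. The triangle fills the whole variable.
3. The variable is divided along the boundary containing $e$. For $\mathcal G$, the third vertex lies on that boundary. For $\mathcal S$, it is new and has further neighbors, all on that boundary. Each remaining piece has one boundary of length at most $\ell$, and the other boundaries are distributed among the pieces.
4. Different boundaries are joined. For $\mathcal G$, two boundaries merge and the total length grows by one. For $\mathcal S$, these outcomes are not admissible, and we discard them.

We have $\|\rho^e\|=\|\rho\|+1$. Every variable of any other retained outcome has norm at most $\|\rho\|$.

Take an indeterminate $x_\rho$ for each type, and let $x_O$ be the product of these indeterminates over the variables of an outcome $O$. Summing over the retained outcomes, put

$$\Delta(\rho,e)=x_\rho-t\sum_O x_O .$$

This depends only on $\rho$ and $\ell$, because homeomorphisms of $\Sigma_\rho$ can rotate a boundary and exchange boundaries of equal length.

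Let $I$ be the ideal of $\mathbb Z[t^{\pm1}][x_\rho:\rho]$ generated by all $\Delta(\rho,e)$, and let $\Lambda$ be the quotient ring. A type is *minimal* if its entries are $k$ copies of $\lambda$ and $j$ zeros. Let $y_{k,j}\in\Lambda$ be the image of its indeterminate. We give $y_{k,j}$ *weight* $k+j-1$ and $t$ weight 0.

**Lemma 2** *The ring $\Lambda$ is a polynomial ring over $\mathbb Z[t^{\pm1}]$, freely generated by the $y_{k,j}$. Every term of the image of $x_\rho$ has weight at most $b(\rho)-1$.*

*Proof.* Every nonminimal type has the form $\rho^e$, and $\Delta(\rho,e)=0$ expresses its indeterminate through types of smaller norm. So the $y_{k,j}$ generate $\Lambda$. Peeling creates no component, so it does not increase the sum of $b-1$ over the variables. The weight bound follows by induction.

For freeness, we solve all equations $\Delta=0$ with independent indeterminates assigned to the minimal types. Suppose that values are assigned to all types of norm at most $\nu$, and that $\Delta(\sigma,e)=0$ whenever $\|\sigma\|<\nu$. This is vacuous for $\nu=2$.

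For each nonminimal $\tau$ of norm $\nu+1$, choose $(\rho,e)$ with $\rho^e=\tau$ and define the value of $\tau$ by $\Delta(\rho,e)=0$. We must verify the equations for the other choices. Two choices which lower equal entries of $\tau$ give the same equation. Otherwise, let $\sigma$ be obtained by lowering both entries. Then $\|\sigma\|=\nu-1$, and the two choices are $(\sigma^{e'},e)$ and $(\sigma^e,e')$ for darts $e,e'$ on different boundaries of $\Sigma_\sigma$.

Consider all configurations obtained by revealing the triangles at both $e$ and $e'$, which may coincide. For $\mathcal S$, keep only those which join no two boundaries. This set does not depend on the order of the two steps. Let $W$ be the sum, over these configurations, of the product of the values of the variables, with a factor $t$ for each revealed triangle.

Peel $e'$ first. By hypothesis, the outcomes add up to $x_\sigma$. In a nonleading outcome, either $e$ is already covered, or it lies on a variable of norm at most $\nu-1$, whose equation holds. So peeling $e$ next can change the sum only in the leading outcome, and

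$$W=x_\sigma-t\,\Delta(\sigma^{e'},e).$$

Symmetrically, $W=x_\sigma-t\,\Delta(\sigma^e,e')$. The two equations are therefore equivalent, which completes the induction. □

For an admissible pattern $P$, put $\mathrm{mon}(P)=t^{c(P)}\prod x_\rho$, the product being over its variables. The *value* $[P]$ is the image of this monomial in $\Lambda$. For other patterns put $[P]=0$.

**Lemma 3** *Let $P_i$ be finitely many patterns of $\Omega$, and let $\alpha_i$ be integers. If $\sum_i\alpha_i\mathbf 1_{L(P_i)}=0$ on $\Omega$, then $\sum_i\alpha_i[P_i]=0$.*

*Proof.* Peel a pattern $P$ at an exposed dart whose edge is marked or lies on a constant face. The outcomes, including the inadmissible ones, are patterns whose languages partition $L(P)$. Their values add up to $[P]$. For admissible $P$ this is the equation $\Delta=0$, and otherwise all outcomes are inadmissible.

The *depth* of a face is the least number of faces in a chain ending in it. Choose $r\ge1$ with $r\ge c(P_i)$ for all $i$. The *ball* of $M$ is $M[U]$, where $U$ consists of the faces of depth at most $r$. There are finitely many balls, and the ball of $M$ decides whether $M\in L(P_i)$.

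Starting from $P_i$, keep peeling any exposed dart whose edge is marked or lies on a constant face of depth less than $r$. Here depth is measured by chains of constant faces. All constant faces have depth at most $r$, so the process ends. By induction on depth, each final pattern is the ball of every element of its language. That language is nonempty by Lemma 1.

Hence $[P_i]$ is the sum of the values of the distinct balls of elements of $L(P_i)$. In $\sum_i\alpha_i[P_i]$, the ball of $M$ therefore has coefficient $\sum_i\alpha_i\mathbf 1_{L(P_i)}(M)=0$. □

By Lemma 3, a finite disjoint union of languages has a well-defined value, the sum of the values of its patterns. For a class put $[A]=\sum_s t^{a_s}[A_s]$. The proof also shows that every Boolean combination of languages is a finite disjoint union of languages of balls. In particular, $T_{k,j}=[\mathcal F_{k,j}]$ is defined.

**Lemma 4** *The $T_{k,j}$ freely generate $\Lambda$ over $\mathbb Z[t^{\pm1}]$. If $T_{k,j}$ has weight $k+j-1$, then every term of $[P]$, written in these generators, has weight at most the rank of $P$.*

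*Proof.* The patterns without constant faces partition $\mathcal F_{k,j}$. For $\mathcal S$, exactly one of them is separated, so $T_{k,j}=y_{k,j}$.

For $\mathcal G$, the root edge is either a loop or not, so $T_{1,0}=x_{\{1\}}^2+x_{\{2\}}$ in $\Lambda$. Peeling the type $\{1\}$ gives $y_{1,0}=t(T_{1,0}+1)$.

Now let $k+j\ge2$, and peel in turn the $k$ boundary loops of the surface of the minimal type. Outcomes which join boundaries have weight less than $k+j-1$. In every other outcome, each loop lies on its own triangle, whose other two sides are distinct edges. Delete the loop, and collapse the resulting digon to a marked dart leaving the corner where the loop was. This is the usual root transformation. It is a bijection onto the separated patterns without constant faces, and it preserves the types of the variables. The nonseparated patterns have weight less than $k+j-1$. Hence

$$y_{k,j}=t^kT_{k,j}+(\text{terms of weight less than }k+j-1).$$

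This change of generators is triangular and invertible, and neither it nor its inverse raises weights. The claims follow from Lemma 2. □

## 4 A Transfer from One Size to All Large Sizes

In this section, we show that an identity between small patterns which holds at one large size holds with finitely many exceptions. Fix a product $\Omega$ with at least one factor, an integer $R\ge1$, and a function

$$f=\sum_i\alpha_i\mathbf 1_{L(P_i)}\quad\text{on }\Omega,\qquad c(P_i)\le R\ \text{ for all } i.$$

Let $e$ be an exposed dart from $u$ to $v$ in a pattern $K$. A *lens* with $d\ge2$ layers on $e$ is a path of new vertices $w_0,\dots,w_d$, each joined to both ends of $e$, drawn in the variable on the left of $e$. Its first face is $uvw_0$, and its $i$th *layer* consists of $uw_{i-1}w_i$ and $vw_{i-1}w_i$. A sequence of adjacent faces can enter the lens only through $e$ or through the two outer edges at $w_d$.

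For a vector $\mathbf d=(d_e)$ of integers at least 2, put a lens with $d_e$ layers on every exposed dart $e$. Triangulate the rest by the construction of Lemma 1, which does not use anchoring, in the same way for all $\mathbf d$. Call the result $N(K,\mathbf d)\in L(K)$.

Raising one $d_e$ by one raises the size by two. If $c(K)\le R$, then $K$ has $O(R)$ vertices and edges. So with all $d_e=2$, the size is at most $\kappa R$, where $\kappa$ depends only on $\Omega$.

**Lemma 5** *For each $K$, the function $\mathbf d\mapsto f(N(K,\mathbf d))$ is a linear combination of the functions $\prod_e\mathbf 1[d_e\ge2+r_e]$, where the $r_e$ are nonnegative integers with $\sum_e r_e\le R$.*

*Proof.* We simulate the matching test of $P_i$ without knowing $\mathbf d$. Before the $s$th opening of a face in the lens on $e$, ask whether $d_e\ge2+s$. After a negative answer $d_e$ is known, and we ask no more about it.

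Suppose that $s$ faces of this lens have been opened and that all answers about it were positive. The layers containing opened faces form an initial and a final segment, with at least two untouched layers between them. No vertex or edge of the opened pattern lies in the interior of the union of these untouched layers. For $\mathcal S$, this uses that the path vertices at its two ends are not adjacent. So the opened pattern is the same for all $d_e\ge2+s$, and the answers determine the run of the test.

The indicator of one sequence of answers is a product over $e$ of factors

$$\mathbf 1[d_e\ge2+s_e]\qquad\text{or}\qquad\mathbf 1[d_e\ge1+s_e]-\mathbf 1[d_e\ge2+s_e],$$

where $s_e$ counts the questions about $e$, and the second form occurs only with $s_e\ge1$. We have $\sum_e s_e\le R$. Expanding, and summing over the accepting sequences and over $i$, gives the claim. □

In particular, raising a coordinate which is already at least $R+2$ does not change $f(N(K,\mathbf d))$. Let $f^*(K)$ be its value when all $d_e=R+2$.

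**Lemma 6** *If $f$ vanishes on all elements of some even size $n\ge(\kappa+4)R$, then $f$ vanishes on all elements of size greater than $R$.*

*Proof.* We first show that $f^*(K)=0$ if $c(K)\le R$ and $K$ has a variable. Choose an exposed dart $e_0$, set $d_{e_0}=R+2$, and regard $f(N(K,\mathbf d))$ as a function $F$ of the other coordinates. It has the form given in Lemma 5.

At a point $d_e=2+r_e$ with $\sum_{e\ne e_0}r_e\le R$, the size is at most $(\kappa+4)R$. By raising $d_{e_0}$ we reach size exactly $n$ without changing $f$. So $F$ vanishes at all these points. If $F$ had a nonzero coefficient, take a coordinatewise minimal vector $(r_e)$ with this property. The value of $F$ at $(2+r_e)$ would equal that coefficient, a contradiction. Hence $F=0$ and $f^*(K)=0$.

Now let $M$ have size greater than $R$. For any set $U$ of its faces, let $U^*$ be the largest anchored subset, and put $\Gamma(U)=f^*(M[U^*])$. We claim that $\Gamma$ is a multilinear polynomial of degree at most $R$ in the indicators $\mathbf 1[\phi\in U]$.

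Run the matching test of $P_i$ on $N(M[U^*],\mathbf d)$ with all $d_e=R+2$. It cannot pass through a lens, so it opens only faces of $U^*$ and faces of lenses entered from their bases. Suppose that it next opens the face on the left of a dart $e$ of $M$. The edge of $e$ is marked or lies on an opened face of $M$. Hence the face $\phi$ of $M$ on the left of $e$ belongs to $U^*$ exactly when it belongs to $U$. One question tells us whether the test opens $\phi$ or the first face of the lens on $e$. Steps inside a lens need no question.

The answers determine the opened pattern, since the opened part of each lens can be drawn inside the corresponding face of $M$. For $\mathcal S$, the edges between the vertices of $M$ present in this pattern are exactly those of $M$, because $M[U^*]$ is induced in both triangulations. So the test is a decision tree of depth at most $R$ in the indicators, which proves the claim.

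If $|U|\le R$, then $M[U^*]$ has a variable, and so $\Gamma(U)=0$. A multilinear polynomial of degree at most $R$ vanishing on all such sets is zero, as one sees by evaluating it on the support of a minimal monomial. Taking $U$ to be the set of all faces gives $f(M)=0$. □

## 5 Identities Provable by Pattern Bijections

In this section, we derive the main results. For $\mathcal G$, every type $\rho$ is the type of the only variable of some pattern $H_\rho$. To obtain one, fill each hole of $\Sigma_\rho$ by a cone of constant triangles, mark a dart in each cone, and mark the distinguished points.

**Theorem 1** *Let $A$ and $B$ be classes of general triangulations. Then $[A]=[B]$ if and only if there is a pattern bijection from $t^aA+C$ to $t^aB+C$ for some $a\ge0$ and some class $C$. This condition is decidable.*

*Proof.* The two sides of a rule have the same value when shifts are included. By Lemma 3, such a bijection gives $t^a[A]+[C]=t^a[B]+[C]$, and so $[A]=[B]$.

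Conversely, divide $A$ and $B$ into languages, and let $p$ and $q$ be the sums of their shifted monomials. If $[A]=[B]$, then $p-q\in I$. So

$$t^a(p-q)=\sum_s\pm\,\mu_s\,\Delta(\rho_s,e_s)$$

for finitely many monomials $\mu_s$, repetitions allowed. For large $a$, each $\mu_sx_{\rho_s}$ is the shifted monomial of a tuple $K_s$ of patterns $H_\rho$, with a nonnegative shift. Let $C$ be the sum of the shifted languages $L(K_s)$.

If the sign of the $s$th term is positive, peel $K_s$ at $e_s$ in the copy of $C$ beside $A$, and leave it whole in the copy beside $B$. If the sign is negative, do the opposite. By the displayed equation, the resulting partitions of $t^aA+C$ and $t^aB+C$ have the same multiset of monomials. Pairing patterns with equal monomials gives the rules.

Finally, values are computable by the recursion in Lemma 2. □

Counting arguments also use Euler's formula to remove marks. Let $\vartheta=t\,\frac{d}{dt}$. For a class $A\subseteq\mathcal G_{k,j}$, let $A^{\mathrm d}$ and $A^{\mathrm v}$ be obtained by marking one more dart and one more vertex, respectively. Their counting series satisfy the *Euler rules*

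$$A^{\mathrm d}(t)=3\vartheta A(t),\qquad A^{\mathrm v}(t)=(\vartheta/2+2)A(t).$$

Let $Y,\vartheta Y,\vartheta^2Y,\dots$ be independent indeterminates. By Lemma 4, there is a homomorphism

$$\pi:\Lambda\otimes\mathbb Q\to\mathbb Q[t^{\pm1}][Y,\vartheta Y,\dots],\qquad \pi(T_{k,j})=(3\vartheta)^{k-1}(\vartheta/2+2)^jY,$$

which fixes $t$.

**Theorem 2** *For general triangulations, the assignment $A\mapsto\pi[A]$ respects sums, products, shifts, pattern bijections and the Euler rules. Hence no nontrivial polynomial equation in $t$, the counting series of $\mathcal G_{1,0}$ and its derivatives follows from these principles by ring operations and differentiation.*

*Proof.* Only the Euler rules remain to be checked. Define derivations $D$ and $V$ of $\mathbb Q[t^{\pm1}][x_\rho:\rho]$ by

$$Dt=3t,\qquad Dx_\rho=|\rho|x_\rho+\sum_O x_O,$$

$$Vt=t/2,\qquad Vx_\rho=x_{\rho\cup\{0\}}+\tfrac12(\|\rho\|-4)x_\rho .$$

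Here $O$ ranges over the ways of drawing one new directed edge in $\Sigma_\rho$, with old or new ends.

A pattern $P$ has $3c(P)+\sum|\rho|$ darts. By Euler's formula, it has $2+c(P)/2+\frac12\sum(\|\rho\|-4)$ vertices. An extra mark lies either on $P$ or inside one variable. So $L(P)^{\mathrm d}$ and $L(P)^{\mathrm v}$ are disjoint unions of languages whose monomials add up to $D\,\mathrm{mon}(P)$ and $(V+2)\,\mathrm{mon}(P)$, respectively.

Apply this to $H_\rho$ and to its outcomes at a dart $e$. By Lemma 3, both $D$ and $V$ send $t^{c(H_\rho)}\Delta(\rho,e)$ into $I\otimes\mathbb Q$. These elements generate that ideal, so $D$ and $V$ act on $\Lambda\otimes\mathbb Q$. There we have $[A^{\mathrm d}]=D[A]$ and $[A^{\mathrm v}]=(V+2)[A]$.

In particular, $DT_{k,j}=T_{k+1,j}$ and $(V+2)T_{k,j}=T_{k,j+1}$. So the identities $\pi D=3\vartheta\pi$ and $\pi V=\frac12\vartheta\pi$ hold on $t$ and on all $T_{k,j}$, and hence everywhere. This proves the Euler rules.

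Any equation derived from the listed principles therefore holds for the indeterminate $\pi[\mathcal G_{1,0}]=Y$, and so is trivial. □

For the lower bound we return to both families. For $\mathcal G$, put $\delta(A,B)=[A]-[B]$. For $\mathcal S$, let $h$ be the largest rank of a block of $A$ or $B$, and let $\delta(A,B)$ be the same difference taken only over the blocks of rank $h$.

**Theorem 3** *Let $A$ and $B$ be classes over the same family, $\mathcal G$ or $\mathcal S$, with even shifts. Suppose that $\delta(A,B)\notin\mathbb Z[t]$. Then there is $\varepsilon>0$ such that, for every sufficiently large even $n$, every pattern bijection from $A$ to $B$ at size $n$ contains a pattern with at least $\varepsilon n$ constant faces.*

*Proof.* Let the rules be $P_i\to Q_i$. Let $R\ge1$ be the least bound on the number of constant faces in the rules and in the fixed patterns defining $A$ and $B$. Take $\kappa$ valid for all blocks, and let $a$ be the largest shift. It suffices to refute $n-a\ge(\kappa+4)R$.

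Assume this inequality. On a block $t^{a_s}\Omega_s$ of $A$, consider $\mathbf 1_{A_s}-\sum\mathbf 1_{L(P_i)}$, summed over the left sides in that block. It vanishes on the elements with $n-a_s$ faces. By Lemma 6 it has finite support; this is trivial if $\Omega_s$ has no factor.

The function is thus an integer combination of indicators of patterns without variables, whose values lie in $\mathbb Z[t]$. Lemma 3 gives

$$[A_s]-\sum[P_i]\in\mathbb Z[t].$$

The same holds for the blocks of $B$ and the right sides.

For $\mathcal G$, multiply by the shifts and sum over all blocks. The two sides of each rule cancel, so $\delta(A,B)\in\mathbb Z[t]$, a contradiction.

For $\mathcal S$, sum only over the blocks of rank $h$. The admissible patterns in these blocks are exactly the patterns of rank $h$ among all blocks. Rules preserve rank, so the terms again cancel in pairs, with the same contradiction. □

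The order of this bound is optimal. If $A$ and $B$ have equally many elements of size $n$, any bijection between them is given by rules without variables, having at most $n$ faces.

A *marking class* is obtained from some $\mathcal F_{k,j}$ by deleting finitely many languages of nonseparated patterns. For example, one may require the marks to be distinct, or the marked vertices to avoid the root face.

**Corollary 1** *Let $A$ and $B$ be sums of evenly shifted products of marking classes, over $\mathcal G$ or over $\mathcal S$. Suppose that no block occurs in both, up to the order of factors, and that some block has at least one factor. Then the conclusion of Theorem 3 holds. In particular, there is no pattern bijection from $A$ to $B$.*

*Proof.* For $\mathcal S$, a marking class in $\mathcal S_{k,j}$ has value $T_{k,j}$. For $\mathcal G$, the deleted set is a disjoint union of languages of nonseparated balls. By Lemma 4, the value is then $T_{k,j}$ plus terms of smaller weight.

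Let $h$ be the largest rank of a block. The part of $\delta(A,B)$ of weight $h$ is the signed sum of the monomials $t^a\prod T_{k_i,j_i}$ of the blocks of rank $h$. No cancellation occurs, and one of these monomials contains a generator. Hence $\delta(A,B)\notin\mathbb Z[t]$. □

In (1), the blocks on the left have shift 0 and those on the right have shift 2. In (2), they have shift 0 on the left and shifts 2 and 4 on the right. So Corollary 1 applies to every representation of the coefficients by marking classes.

Such representations exist. For (1), use vertices outside the root face, of which a simple triangulation with $2n$ faces has $n-1$. For (2), use darts and vertices other than the root vertex.

The corollary also applies to every nontrivial integer polynomial equation in $t^2$ and either counting series, once its negative terms are moved to the other side.

## 6 Conclusions

For general triangulations, anchored rules reduce every pattern class to a polynomial in the classes of marked triangulations, and prove no relation among those classes. For the recurrences (1) and (2), with coefficients represented by marking classes, some rule must inspect a constant fraction of the faces. For binary trees, Rémy's bijection needs only a bounded neighborhood of the mark.

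The bound concerns the worst case and requires both sides of each rule to be anchored. It does not cover randomized growth schemes such as that of [7]. It remains open how large the patterns must be on average, and whether Theorems 1 and 2 have analogues for simple triangulations, where our invariant records only separated patterns.
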